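\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Tan}{\operatorname{T}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Update}{\mathtt{Update}}

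\title{Gradient-Free Federated Learning on Manifolds:\\ Nearly Optimal Communication without Curvature Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In gradient-free federated learning (FL) on a manifold, clients can only evaluate their losses, and only at feasible points. Known guarantees deteriorate with the curvature of the manifold and do not cover singular sets such as the matrices of bounded rank. We study how many communication rounds are needed when nothing is assumed about curvature. Let $d$ be the ambient dimension, let the losses be smooth and Lipschitz with Hessian dissimilarity $\delta$ and initial gap $\Delta$, and let $T=\delta\Delta/\epsilon^2\ge d^{-1/2}$. On every known closed set, our algorithm finds an $\epsilon$-stationary point in
\[
\widetilde{\cO}\bigl(d^{1/3}T^{2/3}+d^{1/4}T\bigr)
\]
rounds from polynomially many noisy two-point evaluations. We then construct compact smooth manifolds on which every randomized algorithm needs this many rounds up to logarithmic factors, even with two clients, exact Riemannian derivatives and unlimited messages. The lower bound assumes that $T$ and the number of queries are polynomial in $d$, and that gradients of norm $Cd^{1/4}\epsilon$ are allowed. With Euclidean gradients, $\cO(1+T)$ rounds suffice. In this regime, and for $T\ge d^{1/4}$, seeing the losses only on the manifold therefore costs a factor $\widetilde\Theta(d^{1/4})$ in the worst case. We count rounds and evaluations; computations that involve only the constraint set are not charged.
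\end{abstract}

\section{Introduction}\label{sec.intro}
In federated learning, clients train a common model without pooling their data, and communication is usually the scarce resource. Models with orthogonality, norm or rank constraints lead to the problem
\begin{equation}\label{eq.main}
\min_{x\in\cM}\ f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)\triangleq\E_{\xi\sim\mathcal D_i}[F_i(x,\xi)],
\end{equation}
where $\cM\subset\R^d$ is nonconvex. For $p\times r$ matrices, $d=pr$. Wang, Pan, He, Li and Jiang \cite{wang} gave a gradient-free method for \eqref{eq.main} on compact submanifolds. Their clients perturb the model, project it back to $\cM$, and evaluate the loss there.

Their analysis, like that of its first-order predecessor \cite{zhang}, depends on the radius $\gamma$ of proximal smoothness of $\cM$. If the gradients are bounded by $\chi$, the step size in \cite{wang} is at most of order $\gamma/(d\chi)$, so the guarantee requires at least of order $d\chi\Delta/(\gamma\epsilon^2)$ rounds. It says nothing about the low-rank constraints in their experiments, for which $\gamma=0$.

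Projected descent with \emph{Euclidean} gradients has no such weakness: its rate is the same on every closed set. The difference lies in the normal component of the gradient. This component predicts how the loss changes when the manifold bends, and neither a Riemannian gradient nor an estimate of one contains it. This leads to the question we answer.
\begin{quote}
\emph{If the losses can be observed only on $\cM$, can the number of rounds be made independent of the geometry of $\cM$, and at what price?}
\end{quote}

\subsection{Related Works}
\paragraph{Zeroth-order optimization with feasible queries.} Riemannian zeroth-order methods estimate the tangential gradient, and their constants involve smoothness along the manifold, which depends on its geometry \cite{lbm,taminiau}. Hough and Roberts \cite{hough} build interpolation models from feasible points of a convex set. On general closed sets, projected descent with Euclidean gradients accumulates at Bouligand stationary points \cite{olikier}. Criscitiello and Boumal \cite{criscitiello} asked to what extent complexity on manifolds should depend on curvature. Xia and Yuan \cite{xia} prove lower bounds on the total number of evaluations in the unconstrained case. Our concern is rounds, each of which may contain many evaluations.

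\paragraph{Riemannian federated learning and round complexity.} Federated methods on manifolds average either in tangent spaces \cite{lima} or by projection \cite{zhang,wang,pautrel}. Without constraints, order $\delta\Delta/\epsilon^2$ rounds suffice under Hessian similarity, and this is optimal for zero-respecting methods \cite{patel}. We know of no published round bound for feasible queries that is uniform over all submanifolds of $\R^d$. The powers $d^{1/4}$ and $d^{1/3}$ also occur in parallel nonsmooth convex optimization \cite{duchi,bubeck}, where they come from randomized smoothing.

\paragraph{Techniques we build on.} The upper bound uses recursive least squares with drift \cite{moroshko}, greedy experimental design, barycentric spanners \cite{awerbuch}, and the corrected local objective of DANE \cite{dane}. The lower bound starts from a chain function in the style of Carmon et al.\ \cite{carmon}. We split its links between clients as in \cite{as}, hide its directions at random as in \cite{woodworth}, and let later coordinates switch off earlier terms, a device related to one in \cite{acdfsw}. Both the use of nearly orthogonal features to hide a linear function and the accompanying $\sqrt d$ error amplification come from work on misspecified linear bandits \cite{du,lattimore}.

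\subsection{Main Contribution}
Firstly, we give an algorithm for smooth Lipschitz losses on an arbitrary known closed set. For $T\ge d^{-1/2}$ it uses $\widetilde\cO(d^{1/3}T^{2/3}+d^{1/4}T)$ rounds and polynomially many evaluations (Theorem~\ref{thm.upper}). It tracks the whole Euclidean gradient from chords of $\cM$. Before each step, it spends one round on all the directions in which its estimate is too uncertain. Choosing these chords takes no loss values, but may be computationally expensive.

Secondly, we prove a matching lower bound on compact smooth manifolds (Theorem~\ref{thm.lower}). It applies to every method that sees the losses only on $\cM$, including methods with exact Riemannian gradients and Hessians. When the parameters and the query budget are polynomial in $d$ and $\chi\ge Cd^{1/4}\epsilon$, the two bounds differ by a factor $\cO(\log^{2/3}d)$ (Corollary~\ref{cor.tight}).

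In this worst-case sense, function values are as useful for communication as all Riemannian derivatives together, and both are polynomially weaker than Euclidean gradients. The hard manifolds are strongly curved. On a mildly curved manifold, a curvature-dependent bound can be smaller than ours.

\section{Preliminaries: optimization with feasible queries}\label{sec.pre}
Let $\cM\subset\R^d$ be nonempty and closed. Norms are Euclidean for vectors and spectral for matrices. The projection $\mathcal P_\cM(x)$ is any nearest point of $\cM$ to $x$. The tangent cone $\Tan_x\cM$ consists of $0$ and the positive multiples of limits of $(z_j-x)/\|z_j-x\|$, where $z_j\to x$ in $\cM\setminus\{x\}$.

\begin{definition}[Stationarity]
A point $x\in\cM$ is $\epsilon$-stationary for $f$ if
\[
\cS_f(x)\triangleq\max\{-\inner{\nabla f(x)}{v}:v\in\Tan_x\cM,\ \|v\|\le1\}\le\epsilon .
\]
\end{definition}
This is the usual measure of Bouligand stationarity. On a submanifold, $\cS_f(x)=\|\grad f(x)\|$, the norm of the Riemannian gradient. A function is \emph{$L$-smooth} if its Euclidean gradient is $L$-Lipschitz.

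\begin{assumption}\label{ass.oracle}
Client $i$ can draw independent samples $\xi\sim\mathcal D_i$ and evaluate each $F_i(\cdot,\xi)$ at two points of $\cM$. Almost surely, $F_i(\cdot,\xi)$ is $\chi$-Lipschitz on $\cM$.
\end{assumption}

\begin{assumption}\label{ass.smooth}
Each $f_i$ is differentiable near $\conv(\cM)$. On $\conv(\cM)$, we have $\|\nabla f_i\|\le\chi$, the function $f_i$ is $L$-smooth, and $f_i-f$ is $\delta$-smooth. A point $x^1\in\cM$ with $f(x^1)-\inf_\cM f\le\Delta$ is given.
\end{assumption}
One can always take $\delta=2L$, so arbitrarily heterogeneous data are covered. The positive constants $\chi,L,\delta,\Delta$ are known, and we write $T\triangleq\delta\Delta/\epsilon^2$.

\begin{definition}[Feasible algorithm]\label{def.alg}
All parties know $\cM$ and may share randomness. In each round, the server broadcasts a message, each client queries its own loss adaptively at points of $\cM$, and each client sends a message to the server. At the end, the server outputs a point of $\cM$. The algorithm has \emph{budget} $Q$ if no client makes more than $Q$ queries in total.
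\end{definition}
Some budget is necessary for the question to make sense, since otherwise the clients could upload their entire losses in one round.

\section{Zeroth-Order Chord Estimator}\label{sec.est}
In this section, $h$ is a function that is $\delta$-smooth on $\conv(\cM)$. We fix a radius $\mu>0$ and put $\nu\triangleq\delta\mu$. A \emph{chord} is a pair $(y,z)$ of distinct points of $\cM$. Its direction and slope are
\[
u(y,z)=\frac{y-z}{\|y-z\|},\qquad s(y,z)=\frac{h(y)-h(z)}{\|y-z\|}.
\]
We call an estimate $\hat s$ of the slope \emph{accurate} if $|\hat s-s|\le\nu/(4d)$. A distant chord says less about the gradient at the current center $x\in\cM$, so we weight it:
\begin{equation}\label{eq.chord}
w=\frac{\mu}{\max\{\mu,\|y-x\|,\|z-x\|\}},\qquad v=w\,u(y,z),\qquad b=w\,\hat s(y,z).
\end{equation}
Let $\cV(x)$ be the set of all these vectors $v$. It depends on $\cM$ but not on $h$.

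\begin{lemma}\label{lem.chord}
If $\hat s$ is accurate, then $\|v\|\le1$ and $|b-\inner{\nabla h(x)}{v}|\le2\nu$. If $y\in\cM$ and $\|y-x\|<\mu$, every unit vector of $\Tan_y\cM$ lies in the closure of $\cV(x)$.
\end{lemma}

Short chords from a single point determine the gradient on its tangent cone, even if the point is singular.

\begin{lemma}\label{lem.local}
For each $y\in\cM$ there are at most $d$ chords, chosen independently of $h$, whose accurate slopes give a vector $G(y)$ with $|\inner{G(y)-\nabla h(y)}{v}|\le\nu$ for all unit $v\in\Tan_y\cM$.
\end{lemma}

To combine measurements made at different centers, we keep an estimate $g$ of $\nabla h(x)$ and an uncertainty matrix $\Sigma\succ0$. A measurement is absorbed by the least-squares step
\begin{equation}\label{eq.update}
\Update(v,b):\qquad g^+=g+\frac{b-\inner gv}{1+v^\top\Sigma v}\,\Sigma v,\qquad (\Sigma^+)^{-1}=\Sigma^{-1}+vv^\top .
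\end{equation}
We follow the error and the uncertainty through two nonnegative potentials,
\[
V=(\nabla h(x)-g)^\top\Sigma^{-1}(\nabla h(x)-g),\qquad \Psi=\log\det\Sigma+\operatorname{Tr}\Sigma^{-1}-d .
\]

\begin{lemma}\label{lem.potential}
If $\|v\|\le1$ and $|b-\inner{\nabla h(x)}v|\le2\nu$, then $\Update(v,b)$ gives
\[
V^+\le V+4\nu^2-\frac{(b-\inner gv)^2}{1+v^\top\Sigma v},\qquad \Psi^+\le\Psi+1-\log(1+v^\top\Sigma v).
\]
Replacing $x$ by $y\in\cM$ and $\Sigma$ by $\Sigma+d^{-1/2}I$ gives
\[
V^+\le V+\sqrt d\,\delta^2\|y-x\|^2,\qquad \Psi^+\le\Psi+\sqrt d/4 .
\]
\end{lemma}

\section{Algorithm Design and Analysis}\label{sec.alg}
We write $f=f_0+h$ and apply the estimator to $h$. The choice $f_0=f_1$ makes $h$ a $\delta$-smooth function and exploits local computation. The choice $f_0=0$, with $\delta$ replaced by $L$, gives a simpler method.

\subsection{Algorithm design}
Let $\chi_h\ge\|\nabla h(x^1)\|$; under Assumption~\ref{ass.smooth} we take $\chi_h=2\chi$. Set
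\begin{equation}\label{eq.param}
\sigma=1+\frac{\chi_h^2}{\epsilon^2},\quad \ell=1+\log\sigma,\quad \kappa=2^8\max\Bigl\{d^{1/4},\Bigl(\frac{d\ell}{T}\Bigr)^{1/3}\Bigr\},\quad\lambda=\kappa\delta,\quad\mu=\frac{\epsilon}{4\lambda}.
\end{equation}
Thus $\nu=\epsilon/(4\kappa)\le2^{-10}\epsilon$. At the center $x$, the local model is
\[
\varphi(y)=f_0(y)+\inner g{y-x}+\tfrac\lambda2\|y-x\|^2 .
\]
A \emph{proposal} is a point $y\in\cM$ together with one of two guarantees:
\begin{itemize}
\item \emph{long}: $\|y-x\|\ge\mu/2$ and $\varphi(y)\le\varphi(x)$;
\item \emph{short}: $\|y-x\|<\mu$ and $\cS_\varphi(y)\le\epsilon/4$.
\end{itemize}
If $f_0=0$, then $\mathcal P_\cM(x-g/\lambda)$ minimizes $\varphi$ on $\cM$ and is a proposal. If $f_0=f_1$, client $1$ finds a proposal without communication by running the $f_0=0$ version on $\varphi$ (Appendix~\ref{app.alg}).

\begin{algorithm}[h]
\caption{Zeroth-order federated learning with chord probing}\label{alg.main}
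\begin{algorithmic}[1]
\State \textbf{Initialize:} $x=x^1$, $g=0$, $\Sigma=\sigma I$
\Loop
\While{some $v\in\cV(x)$ has $v^\top\Sigma v>7$}
\State Measure its chord and apply $\Update(v,b)$ \Comment{probe}
\EndWhile
\State Compute a proposal $y$
\If{the proposal is long}
\State Measure the chord $(y,x)$ and form $(v,b)$ by \eqref{eq.chord}
\If{$b-\inner gv\le\epsilon/64$} $x\gets y$, \ $\Sigma\gets\Sigma+d^{-1/2}I$ \Comment{move}
\Else\ apply $\Update(v,b)$ \Comment{correction}
\EndIf
\Else
\State Compute $G(y)$ by Lemma~\ref{lem.local}
\If{some unit $v\in\Tan_y\cM$ has $\inner{g-G(y)}v>\epsilon/4$}
\State Apply $\Update(v,\inner{G(y)}v)$ \Comment{correction}
\Else\ \Return $y$
\EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The update of $\Sigma$ in \eqref{eq.update} does not involve $b$. The server can therefore list all the probes of an iteration in advance and have them measured together. Each iteration takes at most three rounds: one to probe, one to propose and one to test.

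\subsection{Algorithm analysis}
A move decreases $f$. A correction decreases $V$ by order $\epsilon^2$, because probing has already made $v^\top\Sigma v\le7$. There are $\cO(\kappa T)$ moves, and each adds about $\sqrt d\,\epsilon^2/\kappa^2$ to $V$, counting the probes it causes. Moves and corrections balance at $\kappa\approx d^{1/4}$. The initial uncertainty accounts for the other term in
\[
K\triangleq(d\ell)^{1/3}T^{2/3}+d^{1/4}T .
\]

\begin{lemma}\label{lem.count}
Let $f=f_0+h$, where $f_0$ is differentiable and $h$ is $\delta$-smooth on $\conv(\cM)$. Suppose that $\|\nabla h(x^1)\|\le\chi_h$, $f(x^1)-\inf_\cM f\le\Delta$, $T\ge d^{-1/2}$, and all slopes are accurate. Then Algorithm~\ref{alg.main} stops after $\cO(K)$ iterations and $\cO(d(K+\ell))$ chord measurements. Its output $y$ and last center $x$ satisfy
\[
\cS_f(y)\le\epsilon,\qquad\|y-x\|<\mu,\qquad f(x)\le f(x^1).
\]
Throughout the run, $\|g-\nabla h(x)\|=\cO(\epsilon K\sqrt\sigma)$.
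\end{lemma}

\begin{theorem}\label{thm.upper}
Let $\cM\subset\R^d$ be any nonempty closed set. Suppose Assumptions~\ref{ass.oracle} and~\ref{ass.smooth} hold, $T\ge d^{-1/2}$, and $\alpha\in(0,1)$. With probability at least $1-\alpha$, Algorithm~\ref{alg.main} with $f_0=f_1$ returns an $\epsilon$-stationary point in
\[
\cO\Bigl(\bigl(d\log(2+\chi/\epsilon)\bigr)^{1/3}\,T^{2/3}+d^{1/4}\,T\Bigr)
\]
rounds. Each client uploads $\cO(d(K+\ell))$ numbers in total, and its number of evaluations is polynomial in $d$, $T$, $L/\delta$, $\chi/\epsilon$ and $\log(1/\alpha)$. The constants and the polynomial do not depend on $\cM$.
\end{theorem}
Smaller values of $T$ are covered by enlarging $\delta$. With exact values and $f_0=0$, the method is deterministic and uses $\cO(d(K+\ell))$ evaluations per client, where now $T=L\Delta/\epsilon^2$.

\begin{remark}[Euclidean gradients]\label{rem.euclid}
If the clients can report Euclidean gradients, take $g=\nabla h(x)$ and $\kappa=2^8$. By smoothness of $h$, a long proposal decreases $f$ by at least $\lambda\|y-x\|^2/4\ge\lambda\mu^2/16$, and a short one is $\epsilon$-stationary. Hence $\cO(1+T)$ rounds suffice on every closed set.
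\end{remark}

\begin{remark}[Computation]
Selecting probes is a global search over the chords of $\cM$. The short test also requires a search over nearby chords and over a tangent cone. These searches use no loss values, but we do not claim that they take polynomial time.
\end{remark}

\section{A Matching Lower Bound}\label{sec.lower}
We now strengthen the oracle. A query of client $i$ at $z\in\cM$ returns the germ at $z$ of the restriction $f_i|_\cM$, and hence its exact value and its Riemannian derivatives of every order.

\begin{theorem}\label{thm.lower}
For every $A\ge1$ there are $c,C>0$ with the following property. Let $d,n\ge2$, $Q\ge1$ and $D=d/\log(dnQ)$. Suppose that
\[
T\le D^A,\qquad L\ge\delta/2,\qquad\chi\ge Cd^{1/4}\epsilon .
\]
Then there is a compact connected $C^\infty$ submanifold $\cM\subset\R^d$ such that every randomized feasible algorithm with budget $Q$, which finds an $\epsilon$-stationary point with probability at least $1/2$ whenever Assumptions~\ref{ass.oracle} and~\ref{ass.smooth} hold on $\cM$, needs at least
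\[
c\bigl(D^{1/3}T^{2/3}+D^{1/4}T\bigr)-1
\]
rounds in the worst case.
\end{theorem}

The budget enters only through $\log Q$. Combining the two theorems, with $A+1$ in place of $A$ in the second, gives the following.

\begin{corollary}\label{cor.tight}
Fix $A\ge1$, and then a sufficiently large constant $A'$. There are $c,C>0$ such that the following holds for all large $d$. Suppose that $2\le n\le d^A$, $\frac12\le L/\delta\le d^A$, $Cd^{1/4}\le\chi/\epsilon\le d^A$ and $d^{-1/2}\le T\le d^A$. Let $K^*$ be the least number of rounds in which feasible algorithms with budget $d^{A'}$ can guarantee success with probability $1/2$ on every compact submanifold of $\R^d$. Then
\[
\frac{c}{\log^{1/3}d}\ \le\ \frac{1+K^*}{d^{1/3}T^{2/3}+d^{1/4}T}\ \le\ C\log^{1/3}d .
\]
This holds both for noisy two-point values and for the germ oracle, and also with all closed sets in place of submanifolds.
\end{corollary}

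We describe the construction here and give the proofs in Appendix~\ref{app.lower}. From now on, $C$ denotes constants that depend only on $A$. We may assume that $D$ exceeds a large such constant, since otherwise the theorem is trivial for small $c$.

Put $N=\lceil10d^{A+1}(nQ+1)\rceil$ and $k=\lceil17\log N\rceil$, so that $k\le Cd/D$. Let $\Sph$ be the unit sphere of $\R^k$. By Lemma~\ref{lem.code}, there is a set $\cC\subset\Sph$ of $N$ points such that
\begin{equation}\label{eq.caps}
\text{for every $a$ with $\|a\|\le1$, at most one $u\in\cC$ has $|\inner au|\ge0.9$.}
\end{equation}

\begin{definition}[Chain]
A \emph{chain of length $R$} consists of a compact connected smooth submanifold $\cM$ of a Euclidean space, smooth maps $a_1,\dots,a_R:\cM\to\Sph$, and smooth functions $\bar\Phi_0,\bar\Phi_1:[-1,1]^R\to\R$. For \emph{labels} $(u_1,\dots,u_R)\in\cC^R$, put $t_j=\inner{a_j}{u_j}$ and $\Phi_\iota=\bar\Phi_\iota(t_1,\dots,t_R)$, which are functions on $\cM$. The index $\iota$ and all congruences are read modulo $2$. We require two properties.
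\begin{itemize}
\item[(C1)] If $0\le b\le R$, $b\equiv\iota$, and $|t_j|<0.9$ for all $j>b$, then $\bar\Phi_\iota(t)=\bar\Phi_\iota(t_1,\dots,t_b,0,\dots,0)$.
\item[(C2)] For all labels and every smooth nondecreasing $\Theta$, we have $\|\grad(\Phi_0+\Phi_1-\Theta(t_R))\|\ge c_0$ wherever $|t_R|<0.92$.
\end{itemize}
Here $c_0\in(0,1/3]$ is an absolute constant, fixed in the proof of Lemma~\ref{lem.base}.
\end{definition}

Property (C2) forces an algorithm to find the last label. Property (C1) lets it learn only one label per round.

\begin{lemma}\label{lem.rounds}
Take a chain of length $R\le d^{A+1}$ with independent uniform labels. Let each client hold a fixed multiple of $\Phi_0$ or of $\Phi_1$. The output of a feasible algorithm with budget $Q$ and fewer than $R$ rounds satisfies $|t_R|<0.9$ with probability at least $0.9$.
\end{lemma}

It remains to build long chains whose functions have very smooth extensions to the ambient space. Fix an integer $m$ with $2\le m\le\sqrt D$, and let $B\ge1$. A chain is \emph{$B$-regular} if $|\bar\Phi_\iota|\le BR$ and if $ra_R$ is a block of $k$ ambient coordinates for some $r$ with $m\le r\le R\le2\sqrt m\,r$. Labels are \emph{$B$-good} if both $\Phi_\iota$ have smooth extensions to the ambient space with
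\begin{equation}\label{eq.good}
|\Phi_\iota|\le BR\sqrt m,\qquad\|\nabla\Phi_\iota\|\le B\sqrt m,\qquad\|\nabla^2\Phi_\iota\|\le B/\sqrt m .
\end{equation}

The first construction moves the nonlinearity from the losses into the manifold. We record every possible link of the chain as a feature, so that the true chain is linear in the features, and we compress the features into $d/2$ random coordinates. The compression error is then the only nonlinear part of the extension.

\begin{lemma}\label{lem.base}
There is a $6$-regular chain of length $m$ in dimension $mk+\lfloor d/2\rfloor$ with the following property. With probability at least $1-1/N$, uniform labels are $C$-good, and both $\Phi_\iota$ also have smooth extensions with
\begin{equation}\label{eq.base}
\|\nabla\Phi_\iota\|\le C\sqrt m,\qquad\|\nabla^2\Phi_\iota\|\le C\sqrt{m/D}.
\end{equation}
\end{lemma}

This chain forces $m$ rounds with $T\approx m\sqrt{m/D}$, which gives the term $D^{1/3}T^{2/3}$. For longer chains, we reuse the same manifold with fresh labels. Switching to a new linear function changes the gradient by about $\sqrt m$ over a distance of at least $m$, and so adds about $m^{-1/2}$ to the Hessian. The two costs agree at $m\approx\sqrt D$, which gives the term $D^{1/4}T$.

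\begin{lemma}\label{lem.repeat}
Let $P$ be an integer with $2\le P\le\sqrt m$. From a $B$-regular chain of length $R$, one can build a $CB$-regular chain of length $P(R+1)$ with $Pk$ more ambient coordinates. Its labels contain $P$ disjoint blocks of length $R$, and they are $CB$-good whenever these blocks are $B$-good for the original chain.
\end{lemma}

\section{Conclusion}
For smooth Lipschitz losses, gradient-free FL needs no regularity of the constraint set. In the polynomial regime of Corollary~\ref{cor.tight}, its worst-case round complexity is $\widetilde\Theta(d^{1/3}T^{2/3}+d^{1/4}T)$, and Riemannian derivatives do not improve on this. Our algorithm uses full knowledge of the set to select chords. It remains open what can be achieved with polynomially many projection calls alone, and what the optimal bound is on particular singular sets such as the matrices of bounded rank.

\appendix
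\section*{Appendix}
\section{Technical Lemmas}

\begin{lemma}[\cite{ds,lm}]\label{lem.gauss}
Let $Z\in\R^{a\times b}$ and $z\in\R^a$ have independent standard Gaussian entries. For $t>0$,
\[
\Pr\bigl(\|Z\|>\sqrt a+\sqrt b+t\bigr)\le e^{-t^2/2},\qquad \Pr\bigl(\bigl|\|z\|^2-a\bigr|>2\sqrt{at}+2t\bigr)\le2e^{-t}.
\]
\end{lemma}

\begin{lemma}\label{lem.code}
If $N\ge2$ and $k\ge17\log N$, some set $\cC$ of $N$ unit vectors in $\R^k$ satisfies \eqref{eq.caps}.
\end{lemma}
\begin{proof}
Draw $N$ independent uniform vectors from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, some pair has $|\inner u{u'}|>1/2$ with probability at most $N^2e^{-k/8}<1$. Fix a draw with no such pair. If two of its vectors violated \eqref{eq.caps}, then $1.8\le\|u\pm u'\|\le\sqrt3$ for one choice of sign, which is false.
\end{proof}

\begin{lemma}\label{lem.weights}
Let $\beta=(\beta_1,\dots,\beta_{P-1})$ be a smooth function of one real variable, put $\beta_0=\pi/2$, and define
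\[
\omega_p=\sin^2\beta_{p-1}\prod_{p\le j<P}\cos^2\beta_j,\qquad p=1,\dots,P .
\]
Then $\sum_p\omega_p=1$, $\ \sum_p|\dot\omega_p|\le2\|\dot\beta\|$, and $\sum_p|\ddot\omega_p|\le2\|\ddot\beta\|+8\|\dot\beta\|^2$.
\end{lemma}
\begin{proof}
Let $X=\bigotimes_{j=1}^{P-1}(\cos\beta_j,\sin\beta_j)$, a unit vector. Let $\Pi_p$ keep the coordinates whose last sine factor is in position $p-1$; for $p=1$ it keeps the coordinate with no sine. These orthogonal projections sum to the identity, and $\omega_p=\|\Pi_pX\|^2$. Hence $\sum_p\omega_p=1$, and Cauchy--Schwarz gives
\[
\sum_p|\dot\omega_p|\le2\|\dot X\|,\qquad\sum_p|\ddot\omega_p|\le2\|\ddot X\|+2\|\dot X\|^2 .
\]
The vectors $X$, $\partial_jX$ and $\partial_i\partial_jX$ for $i<j$ are orthonormal, and $\partial_j^2X=-X$. Therefore $\|\dot X\|=\|\dot\beta\|$ and $\|\ddot X\|\le\|\ddot\beta\|+(1+\sqrt2)\|\dot\beta\|^2$.
\end{proof}

\section{Missing Proofs in Section \ref{sec.est}}

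\begin{proof}[Proof of Lemma~\ref{lem.chord}]
The slope $s(y,z)$ is the average of $\inner{\nabla h}{u(y,z)}$ over the segment $[z,y]$. Every point of this segment is within $\max\{\|y-x\|,\|z-x\|\}\le\mu/w$ of $x$. Since $w\le1$,
\[
|b-\inner{\nabla h(x)}v|\le w\bigl(\delta\mu/w+\nu/(4d)\bigr)\le2\nu .
\]
A unit tangent vector at $y$ is a limit of directions $u(z_j,y)$ with $z_j\to y$. If $\|y-x\|<\mu$, these chords eventually have weight $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.local}]
Let $U=\{u(z,y):z\in\cM,\ 0<\|z-y\|\le\mu/(2d)\}$. If $U$ is empty, then $\Tan_y\cM=\{0\}$ and we take $G(y)=0$. Otherwise, choose a basis $e_1,\dots,e_q\in U$ of the span of $U$ whose parallelepiped has at least half the supremal volume among such bases. By Cramer's rule, each vector of $U$ is a combination of the $e_j$ with coefficients in $[-2,2]$.

Measure one such chord for each $e_j$, and let $G(y)$ solve $\inner{G(y)}{e_j}=\hat s_j$ for all $j$. Smoothness and accuracy give
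\[
|\inner{G(y)-\nabla h(y)}{e_j}|\le\frac\delta2\cdot\frac{\mu}{2d}+\frac\nu{4d}=\frac\nu{2d}.
\]
The error is therefore at most $\nu$ on $U$. The same holds on its closure, which contains the unit tangent vectors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.potential}]
Completing the square in $p\in\R^d$ gives
\[
(p-g)^\top\Sigma^{-1}(p-g)+(b-\inner pv)^2=(p-g^+)^\top(\Sigma^+)^{-1}(p-g^+)+\frac{(b-\inner gv)^2}{1+v^\top\Sigma v}.
\]
Taking $p=\nabla h(x)$ proves the first bound. The matrix determinant lemma gives $\Psi^+=\Psi-\log(1+v^\top\Sigma v)+\|v\|^2$, which proves the second.

For $M_1,M_2\succ0$, the formula $e^\top M^{-1}e=\max_z\{2\inner ez-z^\top Mz\}$ implies
\[
(e_1+e_2)^\top(M_1+M_2)^{-1}(e_1+e_2)\le e_1^\top M_1^{-1}e_1+e_2^\top M_2^{-1}e_2 .
\]
Apply this with $M_1=\Sigma$, $M_2=d^{-1/2}I$, $e_1=\nabla h(x)-g$ and $e_2=\nabla h(y)-\nabla h(x)$ to get the third bound. Finally, $\Psi$ is the sum of $\log t+1/t-1$ over the eigenvalues $t$ of $\Sigma$. This function is nonnegative and its derivative is at most $1/4$, which gives the last bound.
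\end{proof}

\section{Missing Proofs in Section \ref{sec.alg}}\label{app.alg}

\begin{proof}[Proof of Lemma~\ref{lem.count}]
\emph{Moves.} Consider a move of length $t=\|y-x\|\ge\mu/2$. Its chord has weight $w\ge\mu/(2t)$. The acceptance test and $\nu\le\epsilon/64$ give
\[
s(y,x)-\inner g{u(y,x)}\le\frac{\epsilon}{64w}+\nu\le\frac{\epsilon}{32w}\le\frac{\epsilon t}{16\mu}=\frac{\lambda t}4 .
\]
Thus $h(y)-h(x)\le\inner g{y-x}+\lambda t^2/4$. Adding $\varphi(y)\le\varphi(x)$ yields $f(y)\le f(x)-\lambda t^2/4$.

Fix any moment of the run. Let $N_m,N_p,N_c$ count the moves, probes and corrections so far, and let $S$ be the sum of $t^2/\mu^2$ over the moves. Then
\begin{equation}\label{eq.moves}
S\le\frac{4\Delta}{\lambda\mu^2}=64\kappa T,\qquad N_m\le4S .
\end{equation}

\emph{Probes.} Every update satisfies the hypotheses of Lemma~\ref{lem.potential}. For chords, this is Lemma~\ref{lem.chord}. For a correction after a short proposal, it follows from Lemma~\ref{lem.local} and $\|\nabla h(y)-\nabla h(x)\|\le\nu$.

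Initially $\Psi\le d\log\sigma\le d\ell$. A probe lowers $\Psi$ by at least $\log8-1>1$, a correction raises it by at most $1$, and a move raises it by at most $\sqrt d/4$. Since $\Psi\ge0$,
\begin{equation}\label{eq.probes}
N_p\le d\ell+N_c+\sqrt d\,S .
\end{equation}
In particular, each probing loop ends.

\emph{Corrections.} After probing, $v^\top\Sigma v\le7$ on the closure of $\cV(x)$. By Lemma~\ref{lem.chord}, this covers the vector used in either kind of correction. In both kinds, $|b-\inner gv|>\epsilon/64$, so the negative term in the bound on $V^+$ is at least $2^{-15}\epsilon^2$ in size. Initially $V\le\chi_h^2/\sigma\le\epsilon^2$. Summing Lemma~\ref{lem.potential} and using \eqref{eq.probes},
\begin{align*}
V+2^{-15}\epsilon^2N_c&\le\epsilon^2+4\nu^2(N_p+N_c)+\sqrt d\,\nu^2S\\
&\le\epsilon^2+\nu^2\bigl(4d\ell+8N_c+5\sqrt d\,S\bigr).
\end{align*}
Now $\nu=\epsilon/(4\kappa)$ and $8\nu^2\le2^{-16}\epsilon^2$. With \eqref{eq.moves}, we obtain
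\begin{equation}\label{eq.corr}
\frac V{\epsilon^2}+2^{-16}N_c\le1+\frac{d\ell}{4\kappa^2}+\frac{20\sqrt d\,T}{\kappa}.
\end{equation}
By \eqref{eq.param}, each of $\kappa T$, $d\ell/\kappa^2$ and $\sqrt d\,T/\kappa$ is $\cO(K)$. Also $K\ge1$, because $T\ge d^{-1/2}$. Every iteration but the last is a move or a correction, so there are $\cO(K)$ iterations. Each measures at most $d$ chords besides its probes. By \eqref{eq.probes}, the total is $\cO(d(K+\ell))$.

\emph{Output.} At termination, every unit $v\in\Tan_y\cM$ satisfies
\begin{align*}
-\inner{\nabla f(y)}v&=-\inner{\nabla\varphi(y)}v+\lambda\inner{y-x}v+\inner{g-G(y)}v+\inner{G(y)-\nabla h(y)}v\\
&\le\epsilon/4+\epsilon/4+\epsilon/4+\nu\le\epsilon .
\end{align*}
The last proposal is short and moves decrease $f$, so $\|y-x\|<\mu$ and $f(x)\le f(x^1)$. Finally, $\|\Sigma\|\le\sigma+N_m$ at all times, so \eqref{eq.corr} gives $\|g-\nabla h(x)\|^2\le\|\Sigma\|V=\cO(\sigma K^2\epsilon^2)$.
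\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
First suppose that every slope is accurate for the run in which it is used.

\emph{Local proposals.} The model $\varphi$ is $(L+\lambda)$-smooth. With $\chi'=\chi+\|g\|+\epsilon$, we have $\|\nabla\varphi(x)\|\le\chi'$ and
\[
\varphi(z)-\varphi(x)\ge-\chi'\|z-x\|+\tfrac\lambda2\|z-x\|^2\ge-\frac{\chi'^2}{2\lambda}\qquad(z\in\cM).
\]
Client $1$ runs Algorithm~\ref{alg.main} by itself on the objective $0+\varphi$, starting at $x$, with accuracy $\epsilon/4$ and with proposals given by projection. It can estimate slopes of $\varphi$ because $\varphi-f_1$ is known. Lemma~\ref{lem.count} applies to this inner run, with $T$ replaced by $T'=8(1+L/\lambda)\chi'^2/\epsilon^2\ge1$ and with a radius $\mu'\le\mu/4$.

The inner run ends with a center $x'$ and an output $y'$ such that $\varphi(x')\le\varphi(x)$, $\|y'-x'\|<\mu/4$ and $\cS_\varphi(y')\le\epsilon/4$. If $\|x'-x\|\ge\mu/2$, then $x'$ is a long proposal. Otherwise, $y'$ is a short one.

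\emph{Counts.} Apply Lemma~\ref{lem.count} to the outer run, with $h=f-f_1$. It gives the number of rounds. A client uploads one number per outer chord, and client $1$ also uploads its proposals, for a total of $\cO(d(K+\ell))$ numbers.

The lemma also gives $\|g\|\le2\chi+\cO(\epsilon K\sqrt\sigma)$. Hence $T'$ and $\chi'/\epsilon$ are bounded by polynomials in $d,T,L/\delta,\chi/\epsilon$. So is the total number $J$ of inner and outer chords. Since $T,T'\ge d^{-1/2}$, every required slope tolerance is at least some $\zeta$ for which $\epsilon/\zeta$ is also bounded by such a polynomial.

\emph{Sampling.} A sampled slope $(F_i(y,\xi)-F_i(z,\xi))/\|y-z\|$ is unbiased and lies in $[-\chi,\chi]$. For each chord, let every client involved average $\lceil8\chi^2\zeta^{-2}\log(4J/\alpha)\rceil$ fresh samples. By Hoeffding's inequality, conditionally on the past, the slopes of $f$ and $f_1$ are each estimated within $\zeta/2$, except with total probability at most $\alpha/J$. A union bound over the first $J$ chords completes the proof. The algorithm is stopped if it exceeds the stated bounds, which happens only on the exceptional event.
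\end{proof}

\section{Missing Proofs in Section \ref{sec.lower}}\label{app.lower}
Fix a smooth nondecreasing $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,0.9]$ and $\psi=1$ on $[0.92,\infty)$. Write $\psi_\pm(s)=\psi(s)\pm\psi(-s)$, and define the \emph{link}
\[
q(s,t)=\psi(s)(1+t)-\psi(-s)(1-t)=\psi_-(s)+\psi_+(s)\,t .
\]
On $[-1,1]^2$, the link is nondecreasing in each variable, and
\begin{equation}\label{eq.link}
|q|\le2,\qquad q(s,t)=0\ \text{ if }|s|\le0.9,\qquad\partial_tq(s,t)=1\ \text{ if }|s|\ge0.92 .
\end{equation}
To extend functions off spheres, let $\Gamma(z)=\psi(\|z\|)z/\|z\|$ on $\R^k$, with $\Gamma(0)=0$. This smooth map fixes $\Sph$ and takes values in the unit ball. Its first two derivatives are bounded in operator norm by an absolute constant. Dots denote derivatives along a unit-speed line in the ambient space.

\begin{proof}[Proof of Lemma~\ref{lem.rounds}]
We may assume that the algorithm respects its budget and outputs a point of $\cM$ whatever answers it receives. Define a virtual run with the same random seed. In round $\rho$, a client holding $\Phi_\iota$ is answered from $\bar\Phi_\iota(t_1,\dots,t_b,0,\dots,0)$, where $b\in\{\rho-1,\rho\}$ is chosen with $b\equiv\iota$.

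By induction, the state of all parties after round $\rho$ of this run is a function of the seed and $u_1,\dots,u_\rho$. Within round $\rho$, a client sees only the earlier state and its own answers. Its queries are therefore functions of the seed and $u_1,\dots,u_b$. By \eqref{eq.caps}, for each query and each $j>b$, the event $|t_j|\ge0.9$ has probability at most $1/N$. The output is independent of $u_R$, so the same bound holds for $|t_R|\ge0.9$ at the output.

The probability that any of these events occurs is at most $(nQ+1)R/N\le0.1$. If none occurs, (C1) shows that the true and virtual functions agree on a neighborhood in $\cM$ of every query. The real and virtual runs then coincide.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.base}]
\emph{The manifold.} Let $r_j=\max\{1,m2^{j-m}\}$ for $1\le j\le m$. Then $r_m=m$, $r_{j+1}\le2r_j$ and $\sum_jr_j\le3m$. For $x=(x_1,\dots,x_m)\in(\R^k)^m$, put $a_j=\Gamma(x_j/r_j)$. Let $a_0=u_0$ be a fixed element of $\cC$, so that $t_0=1$. For $1\le j\le m$ and $u\in\cC$, define the feature
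\[
\phi_{j,u}(x)=r_j\Bigl(\psi_-(\inner{a_{j-1}}u),\ \psi_+(\inner{a_{j-1}}u)\,a_j\Bigr)\in\R^{k+1}.
\]
By \eqref{eq.caps}, for each $x$ and $j$, all but at most one of these features vanish near $x$. With the convention $\dot x_0=0$, the chain rule gives
\begin{equation}\label{eq.feature}
\|\dot\phi_{j,u}\|\le C_*(\|\dot x_{j-1}\|+\|\dot x_j\|),\qquad\|\ddot\phi_{j,u}\|\le C_*(\|\dot x_{j-1}\|^2+\|\dot x_j\|^2),
\end{equation}
where $C_*$ is absolute.

Let $d'=\lfloor d/2\rfloor$; since $D$ is large, $d'\ge k+1$. Below we choose matrices $W_{j,u}\in\R^{d'\times(k+1)}$ of norm at most $3$. Define
\[
\cM=\Bigl\{\Bigl(x,\sum_{j,u}W_{j,u}\phi_{j,u}(x)\Bigr):\|x_j\|=r_j\text{ for all }j\Bigr\},\qquad\bar\Phi_\iota(t)=-\sum_{j\equiv\iota}r_j\,q(t_{j-1},t_j).
\]
The set $\cM$ is a smooth graph over a product of spheres. It is compact and connected, and it does not depend on the labels.

\emph{Chain properties.} In the situation of (C1), link $b+1$ does not occur in $\bar\Phi_\iota$, and all later links vanish by \eqref{eq.link}. This proves (C1).

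For (C2), let $j$ be the first index with $|t_j|<0.92$. Then $|t_{j-1}|\ge0.92$. By \eqref{eq.link} and monotonicity, the derivative of $\bar\Phi_0+\bar\Phi_1-\Theta(t_m)$ in $t_j$ is at most $-r_j$. Move only $x_j$, at unit speed along its sphere towards $r_ju_j$. Then $t_j$ grows at rate $\sqrt{1-t_j^2}/r_j\ge1/(3r_j)$, so the function falls at rate at least $1/3$. At most two features change, so by \eqref{eq.feature} the corresponding curve in $\cM$ has speed at most $1+6C_*$. Thus (C2) holds with $c_0=1/(3+18C_*)$. The chain is $6$-regular with $r=R=m$.

\emph{Extension.} Fix the labels and $\iota$. Let $W$ be the matrix formed by placing all the $W_{j,u}$ side by side. Let $e$ be the block vector with $e_{j,u}=(1,u_j)$ if $j\equiv\iota$ and $u=u_{j-1}$, and with all other blocks zero. Then $0<\|e\|^2\le2m$, and $\Phi_\iota=-\sum_{j,u}\inner{e_{j,u}}{\phi_{j,u}}$ on $\cM$. Put
\[
\theta=We,\qquad\eta=W^\top We-e .
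\]
On $\cM$, the last $d'$ coordinates $y$ satisfy $\inner\theta y=\sum_{j,u}\inner{e_{j,u}+\eta_{j,u}}{\phi_{j,u}(x)}$. Hence
\begin{equation}\label{eq.ext}
(x,y)\mapsto-\inner\theta y+\sum_{j,u}\inner{\eta_{j,u}}{\phi_{j,u}(x)}
\end{equation}
is a smooth extension of $\Phi_\iota$. Suppose that, for both values of $\iota$,
\begin{equation}\label{eq.small}
\|\theta\|\le C\sqrt m,\qquad\max_{j,u}\|\eta_{j,u}\|\le C\sqrt{m/D}.
\end{equation}
Near any point, only one feature per index $j$ contributes to \eqref{eq.ext}. Since $\sum_j\|\dot x_j\|^2\le1$, $\sum_j\|\dot x_j\|\le\sqrt m$ and $m\le D$, the bounds \eqref{eq.feature} give \eqref{eq.base}.

To obtain \eqref{eq.good}, fix a smooth compactly supported function $\varsigma$ that equals the identity on $[-1,1]$. Replace the extension by $6m^{3/2}\varsigma(\Phi_\iota/(6m^{3/2}))$. This changes nothing on $\cM$, where $|\Phi_\iota|\le6m$. The new extension has value at most $Cm^{3/2}$ and gradient at most $C\sqrt m$. Its Hessian is at most $C(\sqrt{m/D}+m^{-1/2})\le Cm^{-1/2}$, because $m\le\sqrt D$.

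\emph{Choice of $W$.} Draw the entries of $W$ independently from $\mathcal N(0,1/d')$. By Lemma~\ref{lem.gauss}, all $mN\le N^2$ blocks have norm at most $3$, except with probability at most $N^2e^{-d'/2}\le1/N$.

Fix the labels and $\iota$, and let $\bar e=e/\|e\|$ and $z=W\bar e$. Then $\theta=\|e\|z$ and
\[
\frac{\eta}{\|e\|}=(\|z\|^2-1)\,\bar e+(I-\bar e\bar e^\top)W^\top z .
\]
The matrix $W(I-\bar e\bar e^\top)$ is independent of $z$. Given $z$, the last term is therefore a centered Gaussian vector with covariance at most $\|z\|^2I/d'$. Apply the second bound of Lemma~\ref{lem.gauss} with $t=k$. It gives $|\|z\|^2-1|\le4\sqrt{k/d'}$, and it bounds the squared norm of any one block of the last term by $7k\|z\|^2/d'$. Each of these statements fails with probability at most $2e^{-k}$.

Since $k/d'\le C/D$, it follows that \eqref{eq.small} fails with probability at most $4(1+N^2)e^{-k}\le N^{-2}$. By Markov's inequality, except with probability $1/N$ over $W$, it fails for at most a fraction $1/N$ of the labels. Since $2/N<1$, some $W$ has both this property and the bounds on its blocks.
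\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.repeat}]
\emph{Step 1: one more link.} On $\cM\times R\Sph$, let $a_{R+1}$ be the new coordinate divided by $R$, and put
\[
\bar H_\iota(t_1,\dots,t_{R+1})=\bar\Phi_\iota(t_1,\dots,t_R)-\mathbf 1\{R+1\equiv\iota\}\,R\,q(t_R,t_{R+1}).
\]
This is a chain of length $R+1$. In (C1), the new link vanishes if $b<R$ and is absent if $b=R$, while the case $b=R+1$ is trivial. For (C2), suppose $|t_{R+1}|<0.92$. If $|t_R|<0.92$, freeze the new sphere and apply (C2) for the original chain with $\Theta=Rq(\cdot,t_{R+1})$. Otherwise, the derivative in $t_{R+1}$ is at most $-R$, so the gradient on the new sphere has norm at least $\sqrt{1-t_{R+1}^2}\ge c_0$. Also $|\bar H_\iota|\le3BR$.

\emph{Step 2: $P$ phases.} Let $\cM'=\cM\times(R\Sph)^P$. Split the $P(R+1)$ new indices into $P$ consecutive phases, so that phase $p$ follows the index $o_p=(p-1)(R+1)$. Phase $p$ has its own labels, and it uses the maps $a_1,\dots,a_R$ on $\cM$ followed by the $p$th new sphere. Write $t^{(p)}\in[-1,1]^{R+1}$ for its variables and $\tau_p$ for the last of them.

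Let $\omega_p$ be the weights of Lemma~\ref{lem.weights} with $\beta_j=\frac\pi2\psi(|\tau_j|-0.02)$. Thus $\beta_j=0$ for $|\tau_j|\le0.92$, and $\beta_j=\pi/2$ for $|\tau_j|\ge0.94$. Let $\Lambda(t)=\int_0^t\psi_+(s)\,ds$. This function is nondecreasing, vanishes for $|t|\le0.9$, and has slope $1$ for $|t|\ge0.92$. Define
\begin{equation}\label{eq.repeat}
\bar\Phi'_\iota=\sum_{p=1}^P\omega_p\,\bar H_{\iota-o_p}(t^{(p)})-C_0BR\sum_{p<P}\Lambda(\tau_p),\qquad C_0=3\pi\|\psi'\|_\infty+1 .
\end{equation}

\emph{Property (C1).} Let $b\equiv\iota$, and suppose all variables after index $b$ have absolute value below $0.9$. Setting them to zero changes neither the weights nor the last sum. If $o_p>b$, then $\tau_{p-1}$ is one of these variables, so $\omega_p=0$. If $o_p\le b\le o_p+R+1$, then (C1) for $\bar H_{\iota-o_p}$ applies with the index $b-o_p$. Earlier phases contain none of these variables. Hence \eqref{eq.repeat} is unchanged.

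\emph{Property (C2).} Consider $\Phi'_0+\Phi'_1-\Theta(\tau_P)$ at a point with $|\tau_P|<0.92$.

Suppose first that $0.92\le|\tau_j|\le0.94$ for some $j<P$. The $j$th new sphere enters only through $\tau_j$, and $\bar H_0+\bar H_1$ is nonincreasing in its last variable. By Lemma~\ref{lem.weights}, the derivative in $\tau_j$ is at most
\[
\pi\|\psi'\|_\infty\cdot6BR-2C_0BR\le-R .
\]
The gradient on this sphere therefore has norm at least $\sqrt{1-0.94^2}>1/3\ge c_0$.

Otherwise, the weights are locally constant. Let $p-1$ be the largest index $j<P$ with $|\tau_j|>0.94$, and let $p=1$ if there is none. Then $\omega_p=1$ near the point, and $|\tau_p|<0.92$. Freeze the other new spheres. Up to a constant, the function is now $(\bar H_0+\bar H_1)(t^{(p)})$ minus a nondecreasing function of $\tau_p$. Step 1 gives the bound.

\emph{Regularity.} We have $|\bar\Phi'_\iota|\le CBP(R+1)$. The last sphere has radius $R$, and $m\le R\le P(R+1)\le2\sqrt m\,R$. So the new chain is $CB$-regular.

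\emph{Good labels.} Suppose the first $R$ labels of every phase are $B$-good. In \eqref{eq.repeat}, use the corresponding extensions of the original functions. In the new links, in the weights and in $\Lambda$, extend each sphere map by applying $\Gamma$ to its coordinate block divided by its radius.

A new link then has gradient at most $C(R/r+1)\le C\sqrt m$ and Hessian at most $C(R/r^2+1/R)\le C/\sqrt m$. Hence each extended $H_\iota$ satisfies \eqref{eq.good} with $CB$ in place of $B$. The angles depend on disjoint coordinate blocks, so $\|\dot\beta\|\le C/R$ and $\|\ddot\beta\|\le C/R^2$. Lemma~\ref{lem.weights} gives $\sum_p|\dot\omega_p|\le C/R$ and $\sum_p|\ddot\omega_p|\le C/R^2$. By the product rule,
\begin{align*}
|\Phi'_\iota|&\le CB\bigl(R\sqrt m+RP\bigr),\\
\|\nabla\Phi'_\iota\|&\le CB\bigl(\sqrt m+\sqrt P\bigr),\\
\|\nabla^2\Phi'_\iota\|&\le CB\Bigl(\frac1{\sqrt m}+\frac{\sqrt m}R+\frac1R\Bigr).
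\end{align*}
Since $P\le\sqrt m$ and $R\ge m$, the labels are $CB$-good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Let $T'=c_1T$, where $c_1\in(0,1]$ is chosen below. The constants $C$ in this proof do not depend on $c_1$. We first construct a chain in $\R^d$, of length
\begin{equation}\label{eq.length}
\bigl(D^{1/3}T'^{2/3}+D^{1/4}T'\bigr)/8\ \le\ R\ \le\ d^{A+1},
\end{equation}
with $|\bar\Phi_\iota|\le CR$, together with a number $H>0$. They will have the property that, for at least a fraction $0.9$ of the labels, both $\Phi_\iota$ have smooth extensions with
\begin{equation}\label{eq.final}
\|\nabla\Phi_\iota\|\le CD^{1/4},\qquad\|\nabla^2\Phi_\iota\|\le H,\qquad\text{where }HR\le CT' .
\end{equation}

\emph{Case $T'\le D^{1/4}$.} The first term in \eqref{eq.length} is the larger one. Take $m=\lfloor D^{1/3}T'^{2/3}\rfloor\le\sqrt D$. If $m<2$, the theorem is trivial for small $c$. Otherwise, Lemma~\ref{lem.base} gives a chain with $R=m$ and $H=C\sqrt{m/D}$, so that $HR\le CT'$.

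\emph{Case $T'>D^{1/4}$.} Now the second term is the larger one. Take $m=\lfloor\sqrt D\rfloor$ and $R_*=D^{1/4}T'\ge m$, and start from the chain of Lemma~\ref{lem.base}. Apply Lemma~\ref{lem.repeat} with
\[
P=\min\bigl\{\lfloor\sqrt m\rfloor,\ \lfloor R_*/(R+1)\rfloor\bigr\}
\]
for as long as $P\ge2$. The final length satisfies $R_*/4\le R\le R_*\le D^{A+1}$. Every application except possibly the last multiplies the length by at least $\lfloor\sqrt m\rfloor\ge D^{1/5}$, so there are at most $5A+6$ applications. The final chain is thus $C$-regular. Its labels contain at most $R$ blocks for the initial chain, so they are $C$-good with probability at least $1-R/N\ge0.9$. This gives \eqref{eq.final} with $H=CD^{-1/4}$.

In both cases, the ambient dimension is at most $d/2+Cmk\le d/2+Cd/\sqrt D\le d$. We pad with zero coordinates to reach $d$.

\emph{Scaling.} Split the clients into two groups of sizes $n_0,n_1\ge n/3$. Let $\varrho=12\epsilon H/(c_0\delta)$, and take $\varrho\cM$ as the constraint set. A client in group $\iota$ receives the deterministic loss
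\[
f_i(z)=\frac n{n_\iota}\cdot\frac{2\epsilon\varrho}{c_0}\,\Phi_\iota(z/\varrho),\qquad\text{so that}\qquad f(z)=\frac{2\epsilon\varrho}{c_0}(\Phi_0+\Phi_1)(z/\varrho).
\]
Consider labels that satisfy \eqref{eq.final}. Each $f_i$ is then $(\delta/2)$-smooth on $\R^d$, so $f_i$ is $L$-smooth and $f_i-f$ is $\delta$-smooth. Moreover, $\|\nabla f_i\|\le Cd^{1/4}\epsilon\le\chi$. The oscillation of $f$ on $\varrho\cM$ is at most
\[
C\epsilon\varrho R\le C\epsilon^2HR/\delta\le Cc_1\Delta .
\]
Choose $c_1$ so that this is at most $\Delta$. Assumptions~\ref{ass.oracle} and~\ref{ass.smooth} then hold from any fixed starting point.

\emph{Conclusion.} By (C2) with $\Theta=0$, we have $\|\grad f\|\ge2\epsilon$ wherever $|t_R|<0.9$. By Lemma~\ref{lem.rounds}, an algorithm with fewer than $R$ rounds therefore succeeds with probability at most $0.1$ under uniform labels. An algorithm that succeeds with probability $1/2$ on every admissible instance would succeed with probability at least $0.45$. Hence at least $R$ rounds are necessary, and \eqref{eq.length} completes the proof.
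\end{proof}

\end{document}
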